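# INV-SGD: A Delayed Synchronous Gradient Algorithm with a Sharp Large-Batch Constant for Heterogeneous Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous clusters produce batches whose sizes vary and can be very large. For smooth non-convex objectives, the order of the best possible convergence rate is known, but its constants are not. We propose INV-SGD, which takes ordinary minibatch steps and then moves one random iterate along a short auxiliary curve. Suppose the objective is $L$-smooth with initial gap $\Delta$, and that $S$ samples of variance $\sigma^2$ are processed in $T$ rounds with delay $\tau$. For large batches, INV-SGD lowers the asymptotic coefficient of $(\tau+1)L\Delta/T$ in the squared gradient norm from 1.299 to 0.737. For small batches, it lowers the coefficient of $\sigma\sqrt{L\Delta/S}$ from $\sqrt2$ to 1.260. We prove that no randomized algorithm can improve either coefficient by more than a factor of 2.1. When $L$ bounds only the upper curvature and the lower curvature is an arbitrary finite number, we determine the large-batch coefficient exactly: it is $8/\pi^2$.

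## 1 Introduction

Workers in a data-parallel cluster rarely run at the same speed. ABS-SGD, proposed by Zhou, Chen and Wu [1], lets each worker accumulate gradients while the previous batch is being synchronized. The batch size $M_t$ therefore varies, and every gradient arrives one round late.

The main result of [1] bounds the average squared gradient norm by $6\sigma\sqrt{L\Delta/(TKM_r)}$. Here $KM_r$ is an upper bound on the batch size, and $T$ must be at least of order $KM_r$. The proof replaces $M_t$ by $KM_r$ in a negative term, between (10) and (11) of its appendix. We therefore read the bound with the actual sample count $S=\sum_tM_t$ in place of $TKM_r$.

The order of this bound is optimal [6]. Two questions remain: how small its constant can be, and what happens when the batches are too large for it to apply. The usual descent lemma credits a step of size $\eta/L$ with progress $\eta-\eta^2/2$, so it loses a great deal on the long steps that large batches allow.

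To recover this loss, we propose INV-SGD, which measures stationarity along a curve starting at an iterate. The credited progress becomes exactly $\eta$ for $\eta\le1$ and reaches at least $\pi^2/8$ for longer steps. The extremal curve is the involute of a circle, which gives the algorithm its name and also yields the matching hard instance.

Our contributions are the following:

- We prove a stronger descent lemma and derive a convergence bound for every sequence of batch sizes.
- We improve the best constants known to us for both large and small batches. Without delay, we also obtain linear speedup with no additive term up to an explicit batch size.
- We prove lower bounds for all randomized algorithms. They show that $8/\pi^2$ is the best large-batch constant that holds for every finite lower curvature.

**Table 1.** Asymptotic coefficients when the curvature lies in $[-\ell,L]$. The setting of [1] is $\ell=L$. In the rows "all $\ell$", the error first tends to zero at fixed $\ell$, and the worst $\ell$ is then taken.

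| Dominant term | Class | Earlier upper bound | New upper bound | New lower bound |
|---|---|---|---|---|
| $(\tau+1)L\Delta/T$ | all $\ell$ | $2$ [2] | $8/\pi^2$ | $8/\pi^2$ |
| $(\tau+1)L\Delta/T$ | $\ell=L$ | $1.299$ [4] | $0.737$ | $0.405$ |
| $\sigma\sqrt{L\Delta/S}$ | all $\ell$ | $\sqrt2$ [2] | unchanged | $0.900$ |
| $\sigma\sqrt{L\Delta/S}$ | $\ell=L$ | $6$ [1], $\sqrt2$ [2] | $1.260$ | $0.6$ |

## 2 Related work

The closest work concerns variable batches, explicit convergence constants, and lower bounds.

Al-Lawati and Draper [8] combine variable batches with delayed gradients. Tyurin and Richtárik [9] and Tyurin [10] show that collecting a batch at one point and discarding stale work is optimal up to unspecified constants. Attia et al. [11] use this device for arbitrary delays, and we handle delay in the same way. The undelayed results in Table 1 are transferred to delay $\tau$ by waiting.

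The analysis of Ghadimi and Lan [2] gives the coefficients $2$ and $\sqrt2$. With exact gradients and $\ell=L$, Abbaszadehpeivasti et al. [4] improve $2$ to $3\sqrt3/4\approx1.299$. Das Gupta et al. [5] numerically optimize fixed-step methods for short horizons. Our analysis uses the quadratic envelopes of Lasry and Lions [12]. The use of a Moreau envelope as a potential for SGD is due to Davis and Drusvyatskiy [13], and Allen-Zhu [14] uses an extra phase to make gradients small.

Carmon et al. [7] and Arjevani et al. [6] prove lower bounds of the optimal order with very small constants. Drori and Shamir [3] obtain the coefficient $1/2$ for SGD with an aggregated output, but not for general algorithms. We borrow the random rotation and soft projection of [7], the random masking of [6], and the depth counting of [15]. To our knowledge, the involute inequality and the hard functions below are new.

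## 3 Preliminary

### 3.1 Problem definition

We seek a point with a small gradient for $f:\mathbb R^n\to\mathbb R$, starting from $x_1$ with $f(x_1)-\inf f\le\Delta$. In round $t$, the $N$ workers together evaluate $M_t$ stochastic gradients $g(x;\xi)$ at points chosen by the algorithm. The replies may influence the queries from round $t+\tau+1$ onward. ABS-SGD has $\tau=1$, and bulk synchronous SGD has $\tau=0$. The error of an output $\hat x$ is $E\|\nabla f(\hat x)\|^2$.

### 3.2 Notations

- $\|\cdot\|$ is the Euclidean norm, $S=\sum_{t=1}^TM_t$, and $\tau\in\{0,1\}$.
- A differentiable function $\psi$ has *curvature in* $[\alpha,\beta]$ if, for all $x,y$,
$$\tfrac\alpha2\|y-x\|^2\le\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle\le\tfrac\beta2\|y-x\|^2 .$$
Its gradient is then $\max(|\alpha|,|\beta|)$-Lipschitz.
- $C$ denotes an absolute constant that may change between occurrences.

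## 4 Assumptions

**Assumption 1** (Bounded Curvature) The function $f$ has curvature in $[-\ell,L]$, where $0<L\le\ell<\infty$. We write $\kappa=\ell/L$ and $R=1+1/\kappa$.

The case $\ell=L$, for which $R=2$, is the $L$-Lipschitz gradient assumption of [1].

**Assumption 2** (Unbiased Gradient) $E[g(x;\xi)]=\nabla f(x)$.

**Assumption 3** (Bounded Variance) $E\|g(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

## 5 Algorithm

INV-SGD has three components. Fix $\delta\in(0,1/2]$ and put $\bar L=(1+\delta)L$.

**Staged synchronization.** A stage is a run of rounds in which all workers use the same point. As in [1], the gradients are averaged over all samples. Each stage is followed by $\tau$ rounds whose gradients are not used.

**Long steps.** Put $q(\theta)=1-\theta\cot\theta$ and $\lambda(\theta)=\theta/\sin\theta$. Let $\vartheta_*\in(0,\pi/2)$ solve $Rq(\vartheta_*)=1$, and set
$$\eta_*=1+R(\lambda(\vartheta_*)-1).$$
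To each step $\eta\in(0,\eta_*]$ we attach numbers $\vartheta,a,c$. If $\eta\le1$, they are $\vartheta=a=0$ and $c=\eta$. Otherwise they are defined by
$$\eta=1+R(\lambda(\vartheta)-1),\qquad a=R\vartheta^2/2,\qquad c=1-Rq(\vartheta).$$
The *progress* of the step is $\Gamma(\eta)=a+c$. In particular,
$$\Gamma(\eta)=\eta\quad(\eta\le1),\qquad \Gamma_*:=\Gamma(\eta_*)=R\vartheta_*^2/2\ \ge\ \pi^2/8 .$$
When $\ell=L$, we have $\tan\vartheta_*=2\vartheta_*$ and $\Gamma_*=1.3585\ldots$

**Curve tracing.** Let $Z(x)=x-\nabla f(x)/\bar L$. This map is invertible. Define the curve $X_s(x)$ by
$$\frac{d}{ds}Z(X_s)=-\nabla f(X_s)/\bar L,\qquad X_0=x .$$
The algorithm follows one such curve approximately, once, at the end of training.

**Algorithm 1** INV-SGD

**Input:** $x_1$, stages $1,\dots,J$, steps $\eta_j\in(0,\eta_*]$, and a tracing batch size $B'$. Each occurrence of $\hat g$ is a fresh average of $B'$ stochastic gradients.

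1. For $j=1,\dots,J$, let $\bar G_j$ be the average of the $B_j$ gradients computed at $x_j$ in stage $j$. Set $x_{j+1}=x_j-\eta_j\bar G_j/\bar L$.
2. Set $n_1=\lceil\delta^{-3}\rceil$ and $n_2=\lceil(4\kappa/\delta)\ln(\kappa/\delta^2)\rceil$. Draw $j$ with probability proportional to $\Gamma(\eta_j)$, set $x=x_j$, and draw $w$ uniformly from $[0,1]$.
3. Choose $s$ by one of two rules.
   - *Rule A.* With $a,c,\Gamma$ belonging to $\eta_j$, take $s=0$, $aw^2$ or $a+cw$ with probabilities $\frac c{2\Gamma}$, $\frac a\Gamma$ and $\frac c{2\Gamma}$.
   - *Rule B* (for $\ell=L$ and all $\eta_j=1$). Take $s=0$, $3w/2$ or $w/2$ with probabilities $\frac4{11}$, $\frac6{11}$ and $\frac1{11}$. In the last case, also repeat $x\leftarrow x_j-\hat g(x)/(2\bar L)$ a total of $n_2$ times.
4. Set $z=x-\hat g(x)/\bar L$. Repeat $n_1$ times: $z\leftarrow z-\frac s{n_1}(\mathrm{Solve}(z)-z)$.
5. **Return** $\hat x=\mathrm{Solve}(z)$.

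The routine $\mathrm{Solve}(z)$ starts at $y=z$, performs $n_2$ updates $y\leftarrow y-\frac1{2\kappa}(y-\hat g(y)/\bar L-z)$, and returns $y$.

## 6 Theoretical analysis

We use two further assumptions, corresponding to those of [1].

**Assumption 4** (Independent Samples) All samples $\xi$ are independent.

**Assumption 5** (Bounded Batches) The batch sizes are deterministic and satisfy $NM_r\le M_t\le KM_r$, where $M_r$ is the reference batch size.

Batch sizes that are random but independent of the samples are covered by conditioning on them.

**Theorem 1** Let Assumptions 1–5 hold, and define
$$\mathcal E=\frac{L\Delta+\frac{\sigma^2}2\sum_j\eta_j^2/B_j}{\sum_j\Gamma(\eta_j)}\quad\text{for Rule A},\qquad 
\mathcal E=\frac{12L\Delta+4\sigma^2\sum_j1/B_j}{11J}\quad\text{for Rule B}.$$
Take any $\varepsilon\ge\mathcal E$ and $B'=\max\{1,\lceil\kappa^2\sigma^2/(\delta^6\varepsilon)\rceil\}$. Then
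$$E\|\nabla f(\hat x)\|^2\le(1+C\delta)\,\varepsilon .$$
Lines 2–5 use $O(\kappa\delta^{-4}\ln(\kappa/\delta))$ averages $\hat g$, independently of $J$ and $n$.

**Proof** See the Appendix.

The classical bound [2] is the expression for Rule A with $\eta_j-\eta_j^2/2$ in place of $\Gamma(\eta_j)$. Choosing the stages and steps gives explicit rates.

**Corollary 2** Let Assumptions 1–5 hold. Let $\varepsilon$ be any of the following numbers, and suppose $\varepsilon\le\delta L\Delta$.

(i) $\displaystyle\varepsilon=\frac{(\tau+1)L\Delta}{\Gamma_*T}+\frac{\sigma^2}{NM_r}$. Here $1/\Gamma_*\le8/\pi^2$ always, and $1/\Gamma_*<0.737$ if $\ell=L$.

(ii) $\displaystyle\varepsilon=\sigma\sqrt{2L\Delta/S}$, provided $\tau=0$ and $\sigma^2S\ge2L\Delta(KM_r)^2$.

(iii) $\displaystyle\varepsilon=c_0\,\sigma\sqrt{\frac{L\Delta}S}+\frac{12(\tau+1)L\Delta KM_r}{11S}$. Here $c_0=\sqrt2$ in general, and $c_0=8\sqrt3/11<1.260$ if $\ell=L$.

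Then Algorithm 1 can be configured to have error at most $(1+C\delta)\varepsilon$ within
$$T\Big(1+C_{\kappa,\delta}\,\frac KN\,\frac{\varepsilon}{L\Delta}\Big)$$
rounds, where $C_{\kappa,\delta}$ depends only on $\kappa$ and $\delta$.

**Proof** See the Appendix.

For fixed $\kappa$ and $K/N$, tracing takes a vanishing fraction of the rounds as $\varepsilon/(L\Delta)\to0$. Letting $\delta\to0$ slowly gives the upper bounds in Table 1.

Part (i) covers the large batches excluded by Corollary 2 of [1]. Part (ii) has no additive term. At its threshold, with equal batches, the optimized classical bound is larger by the factor $(1+\sqrt5)/2$. Part (iii) improves the leading constant in the regime considered in [1].

The next theorem applies even to algorithms that query different points within a round and see every sample separately.

**Theorem 3** Fix $\ell\ge L>0$, $\Delta>0$, $\sigma\ge0$, $\delta\in(0,1/2]$ and $M_1,\dots,M_T$. Let $\varepsilon_*$ be any of
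$$\frac8{\pi^2R}\cdot\frac{(\tau+1)L\Delta}T,\qquad \sigma\sqrt{\frac{8L\Delta}{\pi^2R^3S}},\qquad \frac35\,\sigma\sqrt{\frac{L\Delta}S},$$
and suppose $0<\varepsilon_*\le\delta^3L\Delta/24$. In sufficiently high dimension, every randomized $T$-round algorithm has an instance with initial gap at most $\Delta$, satisfying Assumptions 1–4, on which
$$E\|\nabla f(\hat x)\|^2\ge(1-2\delta)\,\varepsilon_* .$$

**Proof** See the Appendix.

Since $R\to1$ as $\ell\to\infty$, the constant $8/\pi^2$ in Corollary 2(i) cannot be lowered uniformly in $\ell$. With the delay of ABS-SGD, the exact large-batch rate in this sense is $16L\Delta/(\pi^2T)$.

## 7 Conclusions and Future Work

A short final phase improves the convergence constants of delayed synchronous training for both large and small batches. The large-batch constant is exactly optimal when it is expressed through the upper curvature alone.

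The guarantees concern INV-SGD rather than unmodified ABS-SGD. They are high-accuracy results, because our bound on the tracing cost grows quickly with $1/\delta$, and we have not tested the method experimentally. For $\ell=L$, the exact constants remain open within the intervals $[0.405,0.737]$ and $[0.6,1.260]$. Closing these intervals and making tracing cheaper are natural next steps.

## A Appendix

### Proof of Theorem 1

Divide $f$ and its stochastic gradients by $\bar L$, so that $\bar L=1$ and $L=1/(1+\delta)$.

**Elementary bounds.** The Taylor series of $q(\theta)/\theta^2$ in $\theta^2$ has positive coefficients, so this ratio increases from $1/3$ to $4/\pi^2$ on $(0,\pi/2]$. Hence $\Gamma_*=\vartheta_*^2/(2q(\vartheta_*))\ge\pi^2/8$. For $\eta>1$, it also gives $\Gamma(\eta)\le1+Rq(\vartheta)/2\le3/2$.

Let $t=\tan(\vartheta_*/2)\le1$. Then $\eta_*=\vartheta_*t/q(\vartheta_*)$, and $q(\vartheta_*)=1-\vartheta_*(1-t^2)/(2t)\ge t^2$ because $\vartheta_*\le2t$. Consequently,
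$$\eta_*^2\le2\Gamma_*\le3,\qquad \Gamma(\eta)\le7(\eta-\eta^2/2)\quad(0<\eta\le\eta_*).\tag{1}$$

**The envelope.** The function $h=\frac12\|\cdot\|^2-f$ has curvature in $[\frac\delta{1+\delta},1+\kappa]$, and $\nabla h=Z$. By convex duality, $Z$ is invertible and
$$u(z):=h^*(z)-\tfrac12\|z\|^2=\max_y\{f(y)-\tfrac12\|y-z\|^2\}$$
has curvature in $[-1/R,1/\delta]$. Moreover,
$$f(y)\le u(z)+\tfrac12\|y-z\|^2,\qquad \nabla u(z)=Z^{-1}(z)-z=\nabla f(Z^{-1}(z)),\tag{2}$$
with equality in the first relation when $z=Z(y)$.

Thus $z_s=Z(X_s(x))$ is the gradient flow of $u$. Write
$$g=\nabla f(x),\qquad v_s=\nabla f(X_s(x))=-\dot z_s,\qquad A(s)=\int_0^s\|v_t\|^2dt .$$
Then $z_0=x-g$ and
$$u(z_s)=f(x)-\tfrac12\|g\|^2-A(s).\tag{3}$$

**Lemma 1** (Involute descent) If $s$ is drawn by Rule A, then
$$f(x-\eta g)\le f(x)-\Gamma(\eta)\,E_s\|v_s\|^2 .$$

*Proof.* Put $y=x-\eta g$ and $I=\int_0^\vartheta\|v_{R\theta^2/2}\|^2d\theta$. We first show that
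$$\frac{\|y-z_a\|^2}{1-c}\le(1-c)\|g\|^2+2A(a)-R\vartheta I.\tag{4}$$
For $\eta\le1$, this is an equality because $y-z_0=(1-c)g$. At $\eta=1$, the quotient is read as zero.

Let $\eta>1$. For $0<\theta\le\vartheta$, evaluate $z,v,A$ at time $R\theta^2/2$, and let primes denote derivatives in $\theta$. Put $\zeta=g+(z_0-z)/R$, so that $\zeta'=\theta v$ and $A'=R\theta\|v\|^2$. The lower curvature bound for $u$ at $z_0$ gives
$$A\le\langle g,z_0-z\rangle+\frac{\|z_0-z\|^2}{2R}=\frac R2\big(\|\zeta\|^2-\|g\|^2\big).\tag{5}$$
Define
$$d=\zeta-\lambda g,\qquad W=\frac{\|d\|^2}{\theta q}-\frac q\theta\|g\|^2 .$$
Direct differentiation gives
$$\lambda'=\frac{q\lambda}\theta,\qquad(\theta q)'=\theta^2+q^2,\qquad\Big(\frac q\theta\Big)'=\frac{\lambda^2-1}{\theta^2}.$$
Therefore
$$\begin{aligned}
W'&=\frac{2\langle d,v\rangle}q-\frac{\|d\|^2}{q^2}-\frac{\|d\|^2+2\lambda\langle d,g\rangle+(\lambda^2-1)\|g\|^2}{\theta^2}\\
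&=\|v\|^2-\Big\|v-\frac dq\Big\|^2-\frac{\|\zeta\|^2-\|g\|^2}{\theta^2}\\
&\le\|v\|^2-\frac{2A}{R\theta^2}=\Big(\frac{2A}{R\theta}\Big)'-\|v\|^2,
\end{aligned}$$
where the inequality uses (5).

As $\theta\to0$, we have $d=O(\theta^2)$, $A=O(\theta^2)$ and $q\sim\theta^2/3$. Hence $W$ and $A/\theta$ tend to zero, and integration yields
$$W(\vartheta)\le\frac{2A(a)}{R\vartheta}-I .$$
Since $y-z_a=Rd(\vartheta)$ and $1-c=Rq(\vartheta)$, multiplying by $R\vartheta$ gives (4).

Next, Cauchy–Schwarz gives
$$\|y-z_{a+c}\|^2\le\frac{\|y-z_a\|^2}{1-c}+A(a+c)-A(a).$$
Apply (2) and (3) at $z_{a+c}$, and then use (4). The result is
$$2\big(f(x)-f(y)\big)\ge c\|g\|^2+R\vartheta I+\int_a^{a+c}\|v_s\|^2ds=2\Gamma(\eta)\,E_s\|v_s\|^2.\qquad\square$$

For Rule B, define the potential
$$\Phi(y)=\min_z\{u(z)+\tfrac13\|y-z\|^2\}.$$
The minimizer is unique because $R=2$. By (2), the minimizer for $y=x$ is $z^\circ=Z(x^\circ)$, where $x^\circ=x-\frac12\nabla f(x^\circ)$. Let $A^\circ$ be the analogue of $A$ for the curve starting at $x^\circ$.

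**Lemma 2** If $\ell=L$, then
$$\Phi(x-g)\le\Phi(x)-\tfrac13\|g\|^2-\tfrac13A(\tfrac32)-\tfrac16A^\circ(\tfrac12).$$

*Proof.* Put $d=z^\circ-z_0$. Test the minimum defining $\Phi(z_0)$ at the flow from $z_0$ at time $3/2$, and at the flow from $z^\circ$ at time $1/2$. Cauchy–Schwarz gives, respectively,
$$\Phi(z_0)\le u(z_0)-\tfrac12A(\tfrac32),\qquad \Phi(z_0)\le u(z^\circ)+\tfrac12\|d\|^2-\tfrac12A^\circ(\tfrac12).$$
Average these with weights $2/3$ and $1/3$, and use the curvature bound $u(z_0)\le u(z^\circ)-\langle g,d\rangle+\frac14\|d\|^2$. This gives
$$\Phi(z_0)\le u(z^\circ)+\tfrac13\|g-d\|^2-\tfrac13\|g\|^2-\tfrac13A(\tfrac32)-\tfrac16A^\circ(\tfrac12).$$
The first two terms on the right sum to $\Phi(x)$, because $g-d=x-z^\circ$. $\square$

Let $Y$ be the ideal output $X_s(x_j)$, or $X_s(x_j^\circ)$ in the last case of Rule B.

**Lemma 3** (Tracing error) Put $\nu=\sigma/\sqrt{B'}$. Conditionally on $x_j$, on $s$, and on the case chosen in line 3,
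$$\big(E\|\nabla f(\hat x)-\nabla f(Y)\|^2\big)^{1/2}\le C\delta\|\nabla f(x_j)\|+C\kappa\nu/\delta^2 .$$

*Proof.* All errors below are root mean squares, and $g=\nabla f(x_j)$. Without noise, an update of Solve has fixed point $Z^{-1}(z)$ and contraction factor $1-\delta/(4\kappa)$. The initial distance is $\|\nabla u(z)\|$, and each update adds noise of size at most $\nu/(2\kappa)$. So Solve has error at most
$$(\delta^2/\kappa)\|\nabla u(z)\|+2\nu/\delta.\tag{6}$$

Let $\omega=s/n_1\le\frac32\delta^3$. Let $e_i$ be the error after $i$ updates in line 4, relative to the ideal flow at time $i\omega$. If the curve starts at $x_j$, then $e_0\le\nu$. In the last case of Rule B, the iteration in line 3 contracts by $1/2$, and $\|\nabla f(x_j^\circ)\|\le2\|g\|$. It therefore finds $x_j^\circ$ with error at most $\delta^2\|g\|+\nu$, which gives $e_0\le2\delta^2\|g\|+3\nu$.

Since $u$ has curvature at least $-1$, two of its flow lines separate by at most a factor $e^t$ in time $t$. Applying this to time shifts shows that the speed of the ideal flow up to time $3/2$ is at most $V=2e^{3/2}\|g\|$.

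The map $z\mapsto z-\omega\nabla u(z)$ is $(1+\omega)$-Lipschitz, and its one-step error along the flow is at most $\omega^2V/(2\delta)$. With (6), we get
$$\begin{aligned}
e_{i+1}&\le(1+\omega)e_i+\frac{\omega^2V}{2\delta}+\omega\Big[\frac{\delta^2}\kappa\Big(V+\frac{e_i}\delta\Big)+\frac{2\nu}\delta\Big]\\
&\le(1+2\omega)e_i+2\omega(\delta^2V+\nu/\delta).
\end{aligned}$$
Hence $e_{n_1}\le C(\delta^2\|g\|+\nu/\delta)$. Finally, $\nabla u$ is $1/\delta$-Lipschitz and $\nabla f$ is $\kappa$-Lipschitz. Applying (2) and (6) to line 5 proves the lemma. $\square$

**Summation.** For Rule A, apply the upper curvature bound at $x_j-\eta_j\nabla f(x_j)$. The noise has mean zero, so
$$E[f(x_{j+1})\mid x_j]\le f(x_j-\eta_j\nabla f(x_j))+\frac{\eta_j^2\sigma^2}{2B_j}.$$
Using Lemma 1 and summing over $j$ gives $E\|\nabla f(Y)\|^2\le(1+\delta)\mathcal E$. Using the ordinary descent lemma and (1) instead gives $E\|\nabla f(x_j)\|^2\le C\mathcal E$ for the sampled index $j$.

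For Rule B, test the minimum defining $\Phi(x_{j+1})$ at the minimizer for $x_j-\nabla f(x_j)$. This gives
$$E[\Phi(x_{j+1})\mid x_j]\le\Phi(x_j-\nabla f(x_j))+\frac{\sigma^2}{3B_j}.$$
The decrease in Lemma 2 equals $\frac{11}{12}$ times the mean of $\|\nabla f(Y)\|^2$ under Rule B. Also $\inf f\le\Phi\le f$ by (2). Summing again gives $E\|\nabla f(Y)\|^2\le(1+\delta)\mathcal E$. Since $Y=x_j$ with probability at least $4/11$, we also have $E\|\nabla f(x_j)\|^2\le C\mathcal E$.

In both cases, Lemma 3 and the choice of $B'$ imply
$$\big(E\|\nabla f(\hat x)\|^2\big)^{1/2}\le\sqrt{(1+\delta)\varepsilon}+C\delta\sqrt\varepsilon .$$
The number of averages $\hat g$ is $O(n_1n_2)$. This proves Theorem 1. $\blacksquare$

### Proof of Corollary 2

(i) Use Rule A with $\lceil T/(\tau+1)\rceil$ stages of one round each and $\eta_j=\eta_*$. Then $\mathcal E\le\varepsilon$ by (1).

(ii) Use Rule A with one stage per round and $\eta_t=M_t\sqrt{2L\Delta/(\sigma^2S)}$. The hypothesis gives $\eta_t\le1$. Hence $\Gamma(\eta_t)=\eta_t$ and $\mathcal E=\varepsilon$.

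(iii) Take $\eta_j=1$, and end each stage after the first round at which it contains at least $B$ samples. A stage and its waiting rounds consume at most $B+(\tau+1)KM_r$ samples. Choose $B=\sigma\sqrt{S/(2L\Delta)}$ with Rule A, or $B=\sigma\sqrt{S/(3L\Delta)}$ with Rule B.

The number $J_0=S/(B+(\tau+1)KM_r)$ is at least $L\Delta/\varepsilon\ge1/\delta$. Thus $J\ge\lfloor J_0\rfloor\ge(1-\delta)J_0$. Substitution gives $\mathcal E\le\varepsilon/(1-\delta)$, and we apply Theorem 1 with this target.

It remains to count the tracing rounds, of which there are at most $C_{\kappa,\delta}(1+\sigma^2/(\varepsilon NM_r))$. In all three cases, $1\le\frac32T\varepsilon/(L\Delta)$. In (i), $\sigma^2/(\varepsilon NM_r)\le1$. In (ii) and (iii), $\varepsilon^2\ge\sigma^2L\Delta/S$, so
$$\frac{\sigma^2}{\varepsilon NM_r}\le\frac KN\cdot\frac{T\varepsilon}{L\Delta}.$$
This gives the stated number of rounds. $\blacksquare$

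### Proof of Theorem 3

We first build a function with $L=1$ whose gradient has norm at least one until the end of a chain is reached. We then rotate, mask and rescale it. By translation, the starting point is $0$.

**Two planar arcs.** We need an arc $\gamma:[0,\Lambda]\to\mathbb R^2$ from $(G,0)$ to $(P,G)$, piecewise $C^1$, with unit speed and nondecreasing coordinates. It must satisfy two conditions:

- $P^2\ge2R\Lambda$.
- The function $\|\gamma(s)\|^2/(2R)-s$ attains its minimum at some $s_0$ with $\gamma_2(s_0)=0$.

The *involute* is
$$\gamma=R(\cos\theta+\theta\sin\theta,\ \sin\theta-\theta\cos\theta),\qquad s=R\theta^2/2,\qquad0\le\theta\le\pi/2 .$$
It has $G=R$, $P=\pi R/2$ and $\Lambda=\pi^2R/8$. The function in the second condition is constant, and we take $s_0=0$.

The *polygon* $(1,0)\to(2.35,0)\to(3.35,1)$ is used with $\kappa=1$ and $R=2$. The resulting instance is admissible for every $\ell\ge L$. Here $G=1$ and $\Lambda=1.35+\sqrt2<25/9<P^2/4$. On the first edge, the function in the second condition equals $(\gamma_1-2)^2/4$. On the second edge, it is at least $\frac14[0.35^2-(2-2.35/\sqrt2)^2]>0$. So we take $s_0=1$.

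**The chain.** Define a curve $z:[0,(k-1)\Lambda]\to\mathbb R^k$ that starts at $Ge_1$ and traces $\gamma$ successively in the coordinate pairs $(1,2),\dots,(k-1,k)$. Put $Q(s)=\|z(s)\|^2/(2R)-s$.

The first condition on $\gamma$ gives $Q(s+\Lambda)\ge Q(s)$. With $s_j=s_0+j\Lambda$, the second then gives
$$Q(s)\ge Q(s_j)\qquad\text{for }s\ge s_j.\tag{7}$$
For a probability measure $\mu$ on the parameter interval, write $\bar z=\int z\,d\mu$. Define
$$H(y)=\max_\mu\Big\{\langle y,\bar z\rangle-\frac{\|\bar z\|^2}{2(1+\kappa)}-\int Q\,d\mu\Big\}.$$

**Lemma 4** The function $H$ has curvature in $[0,1+\kappa]$, and $\nabla H(y)=\bar z$ for every maximizing $\mu$. In addition:

(a) $\frac12\|y\|^2-H(y)\ge-(k-1)\Lambda$ for all $y$.

(b) Let $0\le j\le k-2$, and suppose $y_i<0$ for all $i>j$. Then $\nabla H(y)$ is determined by $y_1,\dots,y_{j+1}$ and vanishes beyond coordinate $j+1$. Its coordinate $j+1$ lies in $[0,G]$.

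(c) Under the hypothesis of (b), $\|y-\nabla H(y)\|\ge1$.

*Proof.* The minimum of $\int Q\,d\mu$ for a given mean $\bar z$ is a closed convex function of $\bar z$. So $H$ is the conjugate of a $\frac1{1+\kappa}$-strongly convex function, which proves the first sentence. Since $\frac1R+\frac1{1+\kappa}=1$,
$$\tfrac12\|y\|^2-H(y)=\min_\mu\Big\{\tfrac12\|y-\bar z\|^2+\frac1{2R}\int\|z-\bar z\|^2d\mu-\int s\,d\mu\Big\}.$$
This proves (a).

By first-order optimality, a maximizing $\mu$ is supported on the minimizers of
$$\Psi(s)=Q(s)+\Big\langle\frac{\bar z}{1+\kappa}-y,\ z(s)\Big\rangle .$$
For $s\ge j\Lambda$, only coordinates $i>j$ move, and their coefficients in the inner product are positive. By (7), $\Psi(s)>\Psi(s_j)$ for $s>s_j$. Thus the maximum defining $H$ can be restricted to measures on $[0,s_j]$, where all coordinates beyond $j+1$ vanish. This proves the first two claims in (b).

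For the involute, $z_{j+1}\le G$ on $[0,s_j]$. For the polygon, suppose $\bar z_{j+1}>1$. On $(j\Lambda,s_j)$ we would have
$$\Psi'=\tfrac12z_{j+1}-1+\tfrac12\bar z_{j+1}-y_{j+1}>0 .$$
Then $\mu$ would be supported on $[0,j\Lambda]$, where $z_{j+1}\le1$, a contradiction. This completes (b).

For (c), let $s$ be the smallest point of the support of $\mu$. It is not the right endpoint of the curve, so the right tangent $t$ exists. This is a unit vector with nonnegative coordinates. Since $\bar z\ge z(s)$ coordinatewise,
$$0\le\Psi'(s+)=\Big\langle\frac{z(s)}R+\frac{\bar z}{1+\kappa}-y,\ t\Big\rangle-1\le\langle\bar z-y,t\rangle-1.\qquad\square$$

**Rotation.** Let $U\in\mathbb R^{n\times k}$ have uniformly random orthonormal columns $U_i$. For small $\alpha>0$ and large $r$, put
$$\rho(x)=\frac x{\sqrt{1+\|x\|^2/r^2}},\qquad y(x)=U^\top\rho(x)-\alpha\mathbf 1,\qquad f(x)=\tfrac12\|x\|^2-H(y(x)).$$
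Below, $o(1)$ refers to $\alpha\to0$ and $r\to\infty$ with $k$ and $\kappa$ fixed, uniformly in $n$ and $U$.

The Jacobian $D\rho$ is symmetric, has norm at most one, and is $O(1/r)$-Lipschitz. Also $\|\nabla H\|\le z_{\max}:=\max_s\|z(s)\|$. Hence $f$ has curvature in $[-\kappa-o(1),1+o(1)]$.

The function $H$ is nondecreasing in each coordinate, so Lemma 4(a) gives $f\ge-(k-1)\Lambda$. Taking $\mu$ to be the point mass at $0$ gives $f(0)\le G^2/2+\alpha G\le\Lambda$ for small $\alpha$. The initial gap is therefore at most $k\Lambda$.

Let $j(x)$ be the largest $i$ with $|\langle U_i,\rho(x)\rangle|\ge\alpha$, or zero if there is none. Then $y_i(x)<0$ for $i>j(x)$. We claim that
$$j(x)\le k-2\quad\Longrightarrow\quad\|\nabla f(x)\|\ge1-o(1).\tag{8}$$
If $\|x\|\ge z_{\max}+1$, this follows from $\nabla f=x-D\rho\,U\nabla H(y)$. Otherwise $U^\top\nabla f=y-\nabla H(y)+o(1)$, and Lemma 4(c) applies.

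**Masking.** Obtain $y^0$ from $y(x)$ by setting the coordinates beyond $j(x)$ to $-\alpha$. Obtain $b$ from $\nabla H(y^0)$ by setting those coordinates to zero. For $\xi\sim\mathrm{Bernoulli}(p)$, define
$$g(x;\xi)=x-D\rho(x)\,U\Big[b+\frac\xi p\big(\nabla H(y(x))-b\big)\Big].$$
This oracle is unbiased. By Lemma 4,
$$\|\nabla H(y(x))-b\|\le G':=G+(1+\kappa)\alpha\sqrt k .$$
The same bound holds when $j(x)\ge k-1$, because $z_k\le G$. So the variance is at most $G'^2(1-p)/p$. Given $j(x)\le k-2$, the reply depends only on $x$ and $U_1,\dots,U_{j(x)+\xi}$.

**Progress.** Let $\iota_t$ indicate that some sample in round $t$ has $\xi=1$. Define $m_t=0$ for $t\le\tau+1$ and
$$m_{t+\tau+1}=\max\{m_{t+\tau},\ m_t+\iota_t\}.$$
Treat the output as a query in round $T+\tau+1$. By induction,
$$m_{T+\tau+1}\le\min\Big\{\Big\lceil\frac T{\tau+1}\Big\rceil,\ \sum_t\iota_t\Big\}.\tag{9}$$

Condition on the algorithm's random seed and on all samples $\xi$, and suppose $m_{T+\tau+1}\le k-2$. Consider a simulated run that answers round $t$ as though $j(x)\le m_t$. It computes $j(x)$ from the first $m_t$ columns and uses the restricted maximum from Lemma 4(b). In this run, the queries of round $t$ depend only on $U_1,\dots,U_{m_t}$.

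For each such query and each $i>m_t$, we therefore have $E\langle U_i,\rho(x)\rangle^2\le r^2/(n-k)$. By a union bound, all simulated queries satisfy $j(x)\le m_t$, except with probability at most
$$\frac{(S+1)kr^2}{\alpha^2(n-k)} .$$
Outside this event, the simulated and real runs coincide by induction on $t$, and (8) applies to the output. The exceptional probability tends to zero as $n\to\infty$.

**Scaling.** Use the involute, with $\bar\Lambda=\Lambda$, for the first two values of $\varepsilon_*$. Use the polygon, with $\bar\Lambda=25/9$, for the third. Put
$$\varepsilon=(1-\delta)\varepsilon_*,\qquad k_0=\frac{L\Delta}{\bar\Lambda\varepsilon_*}\ge\frac8{\delta^3}.$$
Let $k$ be the largest integer strictly below $k_0/(1-\delta)$. Then $k-2\ge(1+\delta/2)k_0$.

Replace $f$ by $(\varepsilon/L')f(L'x/\sqrt\varepsilon)$, and scale the oracle accordingly. Here $L'=(1-o(1))L$ is chosen so that Assumption 1 holds. The initial gap is at most $k\Lambda\varepsilon/L'$, which is at most $\Delta$ for large $r$. The choice $p=\varepsilon G'^2/(\varepsilon G'^2+\sigma^2)$ gives Assumption 3.

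For the first value of $\varepsilon_*$, we have $T/(\tau+1)=k_0$, so the right side of (9) is at most $k-2$. For the other two, $k_0=SG^2\varepsilon_*/\sigma^2$, so $Sp\le k_0$ for small $\alpha$. By Chebyshev's inequality, the number of samples with $\xi=1$ then exceeds $k-2$ with probability at most $4/(\delta^2k_0)\le\delta/2$.

Take $\alpha$ small and $r$ large, and then take $n$ large. The error averaged over $U$ is at least
$$(1-\delta/2-o(1))(1-\delta)\,\varepsilon_*\ \ge\ (1-2\delta)\,\varepsilon_* .$$
Some fixed $U$ therefore gives at least this error. $\blacksquare$
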